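# THE ASYMPTOTIC COST OF OUTLIERS IN NORMAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper determines how many observations must be lost when a regression sample of size $n$ contains $k$ outliers. The model has $p$ centered normal carriers and normal errors, with unknown covariance and scale. The outliers have arbitrary carriers and responses, but do not depend on the other observations. Loss is measured by the Hodges–Lehmann deficiency, for mean squared prediction error, relative to least squares on a clean sample. It is shown that if $p\le n^{1-c}$ and $1\le k\le n^{-c}(np)^{1/2}$ for some $c>0$, the minimax deficiency is asymptotic to $pq(q-1)$, where $q>1$ solves $2(q-1)-\log q=2k\ell/p$ and $\ell=\min\{\log(n/k),\log(np/k^2)\}$. Thus each outlier costs $2\log(n/k)$ observations when $k\ell=o(p)$, and the total cost is $k^2\ell^2/p$ when $p=o(k\ell)$. One equivariant estimator, which does not use $k$, attains this value throughout the range. It has the maximum breakdown point, and its deficiency for clean samples tends to zero. The estimator requires a search over subsets and is not proposed for routine computation.

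*Key words and phrases.* Adaptive estimation, deficiency, full efficiency, maximum breakdown point, minimax risk.

**1. Introduction.** Suppose that $k$ of the $n$ observations in a regression sample are gross errors. If their positions were known, we could delete them, apply the least squares estimator (LSE) and lose $k$ observations. This paper asks how many must be lost when neither their positions nor their number is known.

Much of the work on robust regression concerns the loss when $k=0$. The least median of squares estimator of Rousseeuw (1984) has asymptotic breakdown point $1/2$ and efficiency zero. The MM-estimators of Yohai (1987) keep the breakdown point and reach any prescribed efficiency below one. Gervini and Yohai (2002) reached efficiency one with their robust and efficient weighted least squares estimator (REWLSE). It compares the tail of the residual distribution with the normal tail to decide how many observations to delete. Other approaches to high or full efficiency are those of Agostinelli and Markatou (1998), Bondell and Stefanski (2013) and Maronna and Yohai (2015).

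Full efficiency means that $o(n)$ observations are lost from a clean sample. That number may still grow. For $p=2$ and an initial S-estimator, the efficiencies simulated by Gervini and Yohai correspond to about 11 lost observations at $n=100$ and 40 at $n=1000$. Nor does full efficiency control the loss once outliers appear. We show in Section 4 that, for fixed $p$ and an $n^{1/2}$-consistent initial estimator, a single outlier sends the worst-case efficiency of the REWLSE to zero.

For a contamination fraction $\varepsilon$, Gao (2020) showed that the minimax rate of the squared error is $p/n+\varepsilon^2$. Diakonikolas, Kane, Pensia and Pittas (2023) obtained the term $\varepsilon^2$ in polynomial time. So full efficiency cannot be expected for $k$ beyond the order $(np)^{1/2}$. Below that order, a rate does not show the effect of the outliers at all.

Sharper results are available for particular classes of estimators. Rieder (1994) treats asymptotically linear estimators with $k$ of order $n^{1/2}$, and Ruckdeschel (2010) studies higher-order expansions for M-estimators. Donoho and Montanari (2015) treat Huber's estimator with contaminated errors and $p$ proportional to $n$. For symmetric contamination of a location model, the minimax variance of Huber (1964) is $1+(2+o(1))\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. The same constant governs the estimation of sparse normal means, where false discovery rate cutoffs attain it adaptively [Abramovich, Benjamini, Donoho and Johnstone (2006)].

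We find the minimax loss among all estimators, with its exact asymptotic constant. The carriers and errors are normal. The outliers are arbitrary points chosen without reference to the good observations. The range is $p\le n^{1-c}$ and $k\le n^{-c}(np)^{1/2}$, for any $c>0$. In this range the excess of the minimax risk over that of the clean LSE has order $(pk\ell+k^2\ell^2)/n^2$, where $\ell$ is the logarithm defined in the abstract. This is always of larger order than $(k/n)^2$. A single estimator attains the exact constant for all these $k$, and loses $o(1)$ observations when $k=0$. To our knowledge, this second-order minimax risk has not been found before.

Several ingredients come from earlier work. Deleting observations until the remainder agrees with the model is the idea of the REWLSE. Bounds on the joint influence of small subsets are related to the resilience condition of Steinhardt, Charikar and Valiant (2018). The clipped normal equations are of the type studied by Krasker (1980). Gupta, Hopkins and Price (2023) used low-dimensional projections to improve on Jung's constant, and Lemma A.2 is a dimension-free Helly theorem in the manner of Adiprasito, Bárány, Mustafa and Terpai (2020). Part of the lower bound uses the planting argument of Achlioptas and Coja-Oghlan (2008); see also Mossel, Niles-Weed, Sun and Zadik (2022).

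Section 2 defines the deficiency and the estimator. Section 3 gives the deterministic robustness properties, and Section 4 the minimax results. The proofs are in the Appendices.

**2. The model and the estimator.**

2.1. *Deficiency.* The sample is $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$, with $\mathbf x_i\in\mathbb R^p$. A set $O$ of $k$ indices carries arbitrary fixed points. The observations in its complement $G$ are independent and satisfy

$$
y_i=\mathbf x_i'\theta+\sigma u_i,\qquad \mathbf x_i\sim N(\mathbf 0,\Sigma),\quad u_i\sim N(0,1),
$$

where $u_i$ is independent of $\mathbf x_i$ and $\Sigma$ is positive definite. The maximum risk of an estimator $\mathbf T$ is

$$
R_k(\mathbf T)=\sup E\{(\mathbf T-\theta)'\Sigma(\mathbf T-\theta)\}/\sigma^2 ,
$$

the supremum being over $\theta,\sigma,\Sigma,O$ and the outlying points. The LSE from $m$ clean observations has risk $p/(m-p-1)$. Following Hodges and Lehmann (1970), we define the *deficiency* $d_k(\mathbf T)$ by

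$$
R_k(\mathbf T)=\frac{p}{n-d_k(\mathbf T)-p-1}. \tag{1}
$$

Both $p$ and $k$ may depend on $n$. Our condition on them, for $c>0$, is:

A($c$). $p\le n^{1-c}$ and $1\le k\le n^{-c}(np)^{1/2}$.

Put

$$
\ell_j=\min\{\log(n/j),\ \log(np/j^2)\},\qquad L_j=j\ell_j ,
$$

and define

$$
d^*=pq(q-1),\qquad\text{where } q>1 \text{ solves } 2(q-1)-\log q=2L_k/p. \tag{2}
$$

Since $L_k/p\le q-1\le 2L_k/p$, the number $pd^*$ has the order of $L_k(p+L_k)$. Under A($c$) it follows that $d^*=o(n)$.

Formula (2) arises from the function $\Psi(x)=\log E\exp(xv_1)$, $x\ge 0$, where $\mathbf v$ is uniform on the unit sphere of $\mathbb R^p$. This function is convex and increasing, with $\Psi(0)=0$. Let $\delta_j=\Psi^{-1}(L_j)$. Throughout, $C_0$ denotes an absolute constant whose value may change.

LEMMA 2.1. (i) $x/(p+x)\le\Psi'(x)\le\min(1,x/p)$.

(ii) *The ratio of $\{\Psi^{-1}(L)\}^2$ to $L(p+L)$ lies between two positive absolute constants. Moreover, $\Psi^{-1}(aL)\le a\Psi^{-1}(L)$ for $a\ge1$, and $\Psi^{-1}(aL)\le C_0a^{1/2}\Psi^{-1}(L)$ for $a\le1$.*

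(iii) $\delta_k^2\le pd^*$.

2.2. *The estimator.* We collect the subsamples that could be clean and take a center of their least squares fits. There is one tuning constant, an integer $M\ge16$. Set

$$
\gamma=M^{-1/2},\qquad \eta=M^{-3},\qquad J=\lfloor n^{-\gamma/2}(np)^{1/2}\rfloor,\qquad b=(\log n)^{-1/3}.
$$

For an index set $U$, let $X_U$ be the matrix with rows $\mathbf x_i'$, $i\in U$. Matrix norms are operator norms.

*Step 1: initial estimators.* Let $m(\mathbf t)$ be the $h$th smallest of the numbers $|y_i-\mathbf x_i'\mathbf t|$, where $h=\lfloor(n+p+1)/2\rfloor$. Let $\mathbf T_0$ minimize $m$. Ties are broken by taking the first optimal $h$-subset and, among its optimal fits, the one with the least residual sum of squares over the whole sample. Put $\hat\sigma=m(\mathbf T_0)/\Phi^{-1}(3/4)$.

*Step 2: screening the design.* Call an index set $K$ *regular* if $X_K$ has rank $p$ and, with $W=(X_K'X_K/n)^{-1/2}$,

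$$
\|X_UW\|^2\le200(p+|U|\log n)\qquad\text{for all }U\subset K. \tag{3}
$$

From now on $K$ is the first regular set of largest size, and $\mathbf z_i=W\mathbf x_i$.

*Step 3: perturbation.* Let $\xi_1,\dots,\xi_n$ be standard normal and let $\omega$ have density proportional to $\exp(-\omega^4)$. These variables are independent of one another and of the data. Put

$$
s=\hat\sigma e^{b\omega},\qquad \tilde y_i=y_i/s+b\xi_i .
$$

*Step 4: candidate outlier sets.* Let $S\subset K$ be such that $X_{K\setminus S}$ has rank $p$. Let $\beta_S$ be the LSE of $\tilde y_i$ on $\mathbf z_i$ over $K\setminus S$. Write

$$
r_i=\tilde y_i-\mathbf z_i'\beta_S,\qquad I_S(U)=\sum_{i\in U}r_i\mathbf z_i,
$$

$$
\Psi_j(\mathbf v)=\min\{\Psi(\|\mathbf v\|),2L_j\},\qquad \psi_\tau(\mathbf v)=\mathbf v\min(1,\tau/\|\mathbf v\|).
$$

For $1\le j\le J$, we say that $S$ *passes at level* $j$ if $|S|\le j$ and the appropriate one of the following tests holds.

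T1 (for $j\le p\log n$). For all $A\subset S$ and $B\subset K\setminus S$ with $|B|\le j$,

$$
\Psi_j(I_S(A\cup B))\le\Psi_j(I_S(A))+|B|\ell_j+\eta L_j .
$$

T2 (for $j>p\log n$). Let $\tau=(1+\eta)\ell_j$. For every orthogonal projection $P$ of rank at most $M$,

$$
\Big\|\sum_{i\in K\setminus S}\psi_\tau(r_iP\mathbf z_i)\Big\|\le\eta L_j ,
$$

and at most $n/\log^2n$ indices in $K\setminus S$ have $\|r_iP\mathbf z_i\|>\tau$.

Let $j(S)$ be the least $j\le J$ such that $S$ passes at all the levels $j,\dots,J$. If there is no such $j$, put $j(S)=\infty$.

*Step 5: the center.* If $j(\varnothing)=1$, let $\hat\beta=\beta_\varnothing$. Otherwise let $\hat\beta$ be the unique minimizer of

$$
\max_{S:\,j(S)<\infty}\|\beta-\beta_S\|/\delta_{j(S)} .
$$

Put $\mathbf T_1=sW\hat\beta$. Let $\mathbf T_2=\mathbf T_1$ if $\mathbf T_1$ is defined and $m(\mathbf T_1)\le2m(\mathbf T_0)$, and let $\mathbf T_2=\mathbf T_0$ otherwise. The estimator is

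$$
\mathbf T^{(M)}=E^*\mathbf T_2,
$$

where $E^*$ averages over $(\omega,\xi)$ with the data fixed. If this average does not exist we use $\mathbf T_0$.

The estimator is nonrandomized, and it is regression, affine and scale equivariant. The perturbation in Step 3 matters for the second-order risk. An outlier placed exactly at a rejection boundary could be kept or rejected according to the sign of the least squares error. Averaging over the perturbation makes this correlation negligible.

**3. Robustness of the estimator.** The two results of this section involve no probability model. The first concerns the finite-sample replacement breakdown point.

THEOREM 3.1. *Suppose that $n>p$ and that any $p$ of the carriers are linearly independent. Then the breakdown point of $\mathbf T^{(M)}$ is $(\lfloor(n-p)/2\rfloor+1)/n$, the largest possible for a regression equivariant estimator.*

The second says that the center is close to all the candidate fits at once. The factor in the bound must be near one, since a triangle inequality or Jung's theorem would lose the constant in (2).

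THEOREM 3.2. *Fix $M$. For all sufficiently large $n$, all $p\le n^{1-\gamma}$, and all samples and perturbations for which $\hat\beta$ is defined,*

$$
n\|\hat\beta-\beta_S\|\le(1+C_0M^{-1/4})\,\delta_{j(S)}\qquad\text{whenever } j(S)<\infty .
$$

**4. Asymptotics of the deficiency.** With high probability, the true outliers that survive Step 2 form a set of level at most $k$. Together with Theorem 3.2, this leads to the upper bound.

THEOREM 4.1. *Fix $M$ and let $\gamma=M^{-1/2}$. For all sufficiently large $n$ and all $(p,k)$ satisfying* A($\gamma$),

$$
d_k(\mathbf T^{(M)})\le(1+C_0M^{-1/4})\,d^* .
$$

*Moreover, $d_0(\mathbf T^{(M)})\to0$ uniformly in $p\le n^{1-\gamma}$.*

The lower bound covers all estimators, equivariant or not.

THEOREM 4.2. *Along any sequence $(p,k)$ satisfying* A($c$) *for a fixed $c>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\mathbf T}\ d_k(\mathbf T)/d^*\ge1 .
$$

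*This remains true if $\sigma$, $\Sigma$ and $k$ are known.*

Choose increasing integers $n_M$ such that, for $n\ge n_M$, the inequality of Theorem 4.1 holds and $d_0(\mathbf T^{(M)})\le1/M$. Let $\mathbf T^*=\mathbf T^{(M)}$ for $n_M\le n<n_{M+1}$. Since A($c$) implies A($\gamma$) when $\gamma\le c$, we obtain the main result.

COROLLARY 4.1. *The equivariant estimator $\mathbf T^*$ depends on neither $k$ nor $c$ and has the breakdown point of Theorem* 3.1. *For every $c>0$, along every sequence satisfying* A($c$),

$$
\inf_{\mathbf T}d_k(\mathbf T)\sim d_k(\mathbf T^*)\sim pq(q-1),\qquad d_0(\mathbf T^*)\to0 .
$$

*Equivalently, the minimax risk is $p/(n-p-1)+(1+o(1))\,p^2q(q-1)/n^2$.*

Table 1 lists the forms taken by (2).

TABLE 1. *Minimax deficiency under* A($c$)

| Number of outliers | Observations lost, asymptotically |
|---|---|
| $k\log n=o(p)$ | $2k\log(n/k)$ |
| $k\log n$ of order $p$ | $pq(q-1)$ |
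| $p=o(k\log n)$ and $k\le p$ | $k^2\log^2(n/k)/p$ |
| $k\ge p$ | $k^2\log^2(np/k^2)/p$ |

The corollary also holds for samples from a gross-error mixture $(1-\varepsilon)H_0+\varepsilon H^*$, where $H_0$ is the model and $H^*$ is arbitrary, if the risk is computed given that $k$ draws come from $H^*$. The upper bound follows by conditioning on those draws. The lower bound is proved with outliers that are i.i.d. given a random parameter. It therefore suffices to apply that proof to the average of an estimator over permutations of the sample.

For fixed $p$, one outlier costs $\mathbf T^*$ about $(\log n)^2/p$ observations. The next result shows that full efficiency and a high breakdown point give no comparable guarantee.

THEOREM 4.3. *Fix $p$. Let $\mathbf T$ be the REWLSE of Gervini and Yohai* (2002), *with reference distribution $\Phi$ and a weight function satisfying their conditions* W1–W4. *Suppose that the initial regression estimator remains $n^{1/2}$-consistent, and the initial scale consistent, when one observation is replaced by any deterministic sequence of points. Then $nR_1(\mathbf T)\to\infty$, that is, $d_1(\mathbf T)/n\to1$.*

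**5. Concluding remarks.** The constant in (2) uses the normality of both the carriers and the errors, and our model has no intercept. The upper bound uses the independence of the outliers from the good observations. We have not treated $p$ proportional to $n$, or $k$ within a subpolynomial factor of $(np)^{1/2}$. The results are asymptotic, and no claim is made about moderate sample sizes. We do not know whether (2) can be attained in polynomial time when $p$ grows.

## APPENDIX A

**Proofs of the deterministic results.** In both appendices $M$ is fixed, and $C$ denotes a constant that may depend on fixed parameters such as $M$. In the upper bounds, the $o(\cdot)$ terms are uniform in $p$, $k$, $j$ and the outliers. For $p\le n^{1-\gamma}$ and $j\le J$ we have

$$
J\le n^{1-\gamma},\qquad \gamma\log n\le\ell_j\le\log n .
$$

For large $n$, $\ell_j$ decreases and $L_j$ increases on this range.

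PROOF OF LEMMA 2.1. The function $\mathbf t\mapsto E\exp(\mathbf t'\mathbf v)$ is radial and equals its own Laplacian. Hence $f=\Psi'$ satisfies

$$
f'=1-f^2-(p-1)f/x,\qquad f(0)=0 .
$$

Clearly $f\le1$. Also $(x^{p-1}f)'\le x^{p-1}$, so $f\le x/p$.

Let $g(x)\in[0,1)$ solve $pg=x(1-g^2)$. Then $g$ increases and $g/x$ decreases, so

$$
g'\le g/x=1-g^2-(p-1)g/x .
$$

It follows that $x^{p-1}(f-g)\exp\{\int_0^x(f+g)\}$ is nondecreasing. Therefore $f\ge g$, an inequality due to Amos (1974). Since $pg\ge x(1-g)$, part (i) follows.

By (i), $\Psi(x)$ has the order of $\min(x,x^2/p)$. This and the concavity of $\Psi^{-1}$ give (ii).

For (iii), put $q=1/(1-g^2)$. Then $x^2=p^2q(q-1)$, and differentiation shows that $\int_0^xg=p(q-1-\frac12\log q)$. Thus $\Psi((pd^*)^{1/2})\ge L_k$. □

We shall use the following consequence of Lemma 2.1:

$$
\Psi_j \text{ is Lipschitz with constant } C_0L_j/\delta_j, \text{ and is constant on }\{\|\mathbf v\|\ge2\delta_j\}. \tag{4}
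$$

PROOF OF THEOREM 3.1. Replace at most $n-h=\lfloor(n-p)/2\rfloor$ observations. At least $h$ original ones remain, so $m(\mathbf T_0)\le m(\mathbf 0)$ is at most the largest original $|y_i|$. Since $m(\mathbf T_2)\le2m(\mathbf T_0)$, at least $2h-n\ge p$ original observations have uniformly bounded residuals from $\mathbf T_2$. Their carriers span $\mathbb R^p$. Hence $\mathbf T_2$ is bounded uniformly in the replacements and in $(\omega,\xi)$, and so is its average. The reverse inequality holds for every regression equivariant estimator [Rousseeuw and Leroy (1987)]. □

LEMMA A.1. *Under the conditions of Theorem* 3.2, *suppose that $S_1,\dots,S_M$, not necessarily distinct, pass at level $j$. Then there is a point $\beta_*$ such that*

$$
\Psi(n\|\beta_{S_a}-\beta_*\|)\le|S_a|\ell_j+3M^{-2}L_j,\qquad a=1,\dots,M .
$$

PROOF. Write $\beta_a$ and $I_a$ for $\beta_{S_a}$ and $I_{S_a}$, and let $Z_U=X_UW$. We have $Z_K'Z_K=n\mathrm I$. By (3),

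$$
\|Z_U\|^2=o(n)\qquad\text{for }U\subset K,\ |U|\le2J+2n/\log^2n. \tag{5}
$$

Suppose first that $j\le p\log n$. Test T1 with $A=\varnothing$ gives $\|I_a(S_{a'}\setminus S_a)\|\le2\delta_j$ for all $a,a'$. With $V=K\setminus(S_a\cup S_{a'})$, the normal equations give

$$
Z_V'Z_V(\beta_a-\beta_{a'})=I_a(S_{a'}\setminus S_a)-I_{a'}(S_a\setminus S_{a'}).
$$

Hence $n\|\beta_a-\beta_{a'}\|\le5\delta_j$. By (4) and (5),

$$
\Psi_j(I_a(U))=\Psi_j(I_{a'}(U))+o(L_j)\qquad\text{for }|U|\le j. \tag{6}
$$

Let $S_0=\bigcap_aS_a$ and $\beta_*=\beta_{S_0}$. Fix $a$. Partition $S_a\setminus S_0$ into $B_1,\dots,B_M$, placing an index in $B_t$ if $S_t$ is the first set that does not contain it. Then $A_t=B_{t+1}\cup\dots\cup B_M$ is contained in $S_t$, and $B_t$ is disjoint from $S_t$. Apply T1 for $S_t$ to the pair $(A_t,B_t)$, add over $t$ and use (6). This gives

$$
\Psi_j(I_a(S_a\setminus S_0))\le|S_a|\ell_j+(M\eta+o(1))L_j .
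$$

The right side is less than $2L_j$, so the truncation in $\Psi_j$ is inactive. The assertion now follows from (4), (5) and

$$
Z_{K\setminus S_0}'Z_{K\setminus S_0}(\beta_*-\beta_a)=I_a(S_a\setminus S_0).
$$

Suppose next that $j>p\log n$. Let $P$ project on the span of the vectors $\beta_a-\beta_1$, and put

$$
F(\beta)=\sum_{i\in K}\psi_\tau\{(\tilde y_i-\mathbf z_i'\beta)P\mathbf z_i\}.
$$

By T2, $\|F(\beta_a)\|\le\tau|S_a|+\eta L_j$. Also

$$
F(\beta_1)-F(\beta_a)=\sum_{i\in K}t_iP\mathbf z_i\mathbf z_i'(\beta_a-\beta_1),
$$

where $0\le t_i\le1$, and $t_i=1$ unless the $i$th term is clipped at $\beta_1$ or at $\beta_a$. There are at most $2J+2n/\log^2n$ such indices. By (5), the sum equals $n(\beta_a-\beta_1)+o(n\|\beta_a-\beta_1\|)$. In particular $n\|\beta_a-\beta_1\|=O(L_j)$. With $\beta_*=\beta_1+F(\beta_1)/n$ we obtain

$$
n\|\beta_a-\beta_*\|\le\|F(\beta_a)\|+o(L_j)\le|S_a|\ell_j+(2\eta+o(1))L_j .
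$$

Since $\Psi(x)\le x$, the lemma follows. □

LEMMA A.2. *Consider finitely many closed Euclidean balls with centers $\mathbf c_a$ and radii $\rho_a>0$. If every collection of at most $M$ of them has a common point, then*

$$
\min_{\mathbf t}\max_a\frac{\|\mathbf t-\mathbf c_a\|}{\rho_a}\le\frac{M^{1/2}+1}{M^{1/2}-1}.
$$

PROOF. Call the minimum $R$. We may assume that $R>1$ and that the minimum is attained at the origin. Then the origin is a convex combination of unit vectors $\mathbf v_a=\mathbf c_a/\|\mathbf c_a\|$ with $\|\mathbf c_a\|=R\rho_a$. The average of $M$ independent draws from this combination has expected squared norm $1/M$. So some $M$ of these vectors, with repetitions, have an average of norm at most $M^{-1/2}$.

Let $\mathbf t$ lie in the corresponding balls, and let $\rho$ be their least radius. Then $\|\mathbf t\|\le(R+1)\rho$, while $\mathbf v_a'\mathbf t\ge(R-1)\rho$ for each chosen $a$. Averaging gives $R-1\le(R+1)M^{-1/2}$. □

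PROOF OF THEOREM 3.2. If $j(\varnothing)=1$, apply Lemma A.1 to $\varnothing$ and $S$ at level $j(S)$. The triangle inequality and Lemma 2.1(ii) then give the assertion.

Otherwise, take sets $S_1,\dots,S_M$ with finite levels $j_1\le\dots\le j_M$. By Lemma A.2, it suffices to find a point within $(1+C_0M^{-1/4})\delta_{j_a}/n$ of each $\beta_a$.

Let $j_*=\min(J,Mj_1)$. Apply Lemma A.1 at level $j_*$ to the sets with $j_a\le j_*$, and call the resulting point $\beta_*$. For these sets $|S_a|\ell_{j_*}\le L_{j_a}$, and $L_{j_*}\le ML_{j_1}$. Hence

$$
n\|\beta_a-\beta_*\|\le(1+3/M)\delta_{j_a}.
$$

For any remaining set, $j_a>Mj_1$. Lemma A.1 for $S_1$ and $S_a$ at level $j_a$ gives

$$
n\|\beta_a-\beta_1\|\le\Psi^{-1}\{(1+3M^{-2})L_{j_a}\}+\Psi^{-1}\{(M^{-1}+3M^{-2})L_{j_a}\}\le(1+C_0M^{-1/2})\delta_{j_a}.
$$

Finally, $L_{j_1}\le L_{j_a}/(\gamma M)=M^{-1/2}L_{j_a}$. Therefore $n\|\beta_1-\beta_*\|\le C_0M^{-1/4}\delta_{j_a}$, and $\beta_*$ is the required point. □

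## APPENDIX B

**Proofs of the minimax results.** We use three standard facts; see Vershynin (2018) and Boucheron, Lugosi and Massart (2013).

F1. The largest singular value of an $m\times p$ standard normal matrix exceeds $m^{1/2}+p^{1/2}+t$ with probability at most $e^{-t^2/2}$. For $m\ge p$, the same bound holds for the event that the smallest is below $m^{1/2}-p^{1/2}-t$.

F2. For $m$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-t}$, the empirical and true probabilities of every halfspace differ by at most $C_0\{(d+t)/m\}^{1/2}$.

F3. Let $Y_1,\dots,Y_m$ be i.i.d., with $E|Y_i|^r\le r!\,2^rV$ for all integers $r\ge2$. Then $|\sum(Y_i-EY_i)|\le C_0\{(mVt)^{1/2}+t\}$ with probability at least $1-2e^{-t}$.

We also need a known consequence of the variational formula for relative entropy. Write $\mathcal I$ for mutual information.

LEMMA B.1. *If $E\exp(\mathbf t'\mathbf Y)\le\exp(v\|\mathbf t\|^2/2)$ for all $\mathbf t$, then $E\|E(\mathbf Y\mid Z)\|^2\le2v\,\mathcal I(\mathbf Y;Z)$.*

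PROOF. The relative entropy of the conditional law of $\mathbf Y$ with respect to its marginal law is at least $\mathbf t'E(\mathbf Y\mid Z)-v\|\mathbf t\|^2/2$. Maximize over $\mathbf t$ and take expectations. □

B.1. *The upper bound.* By equivariance we take $\theta=\mathbf 0$, $\sigma=1$ and $\Sigma=\mathrm I$. We assume A($\gamma$), but allow $k=0$. Put

$$
G_1=G\cap K,\qquad O_1=O\cap K,\qquad \zeta=\{(p+\log n)/n\}^{1/2}.
$$

An event will be called *negligible* if its probability is $O(n^{-10})$.

Let $\mathcal X$ be the event that $G$ is regular and $\|X_G'X_G/n-\mathrm I\|\le C\zeta+k/n$. Its complement is negligible, by F1 and a union bound over $U\subset G$ with $t^2=24|U|\log n$. On $\mathcal X$ we have $|K|\ge n-k$, and so $|G\setminus K|\le k$. The regularity of $G$ and of $K$ then gives

$$
X_K'X_K=n(\mathrm I+o(1)),\qquad X_{G_1}'X_{G_1}=n(\mathrm I+o(1)),\qquad \|X_U\|^2\le C(p+|U|\log n), \tag{7}
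$$

the last bound holding for $U\subset K$ and for $U\subset G$. Both $\mathcal X$ and $K$ depend only on the design $X$.

Apply F2 to the standard normal vectors $\mathbf w_i=(\mathbf x_i',u_i,\xi_i)'$, $i\in G$. Outside a negligible event, uniformly in $\mathbf t$,

$$
m(\mathbf t)=\Phi^{-1}(3/4)(1+\|\mathbf t\|^2)^{1/2}\{1+O(\zeta+k/n)\}. \tag{8}
$$

In particular $|\log\hat\sigma|\le\zeta_1$, where $\zeta_1=C(\zeta+k/n)$. The event $|\omega|>2(\log n)^{1/4}$ is negligible, so we may also assume that $s=1+o(1)$.

Let $\mathbf e$ and $\mathbf e_\xi$ be the LSEs of $y_i$ and of $\xi_i$ on $\mathbf x_i$ over $G_1$. Given $X$, each is $N(\mathbf 0,(X_{G_1}'X_{G_1})^{-1})$. Put

$$
\tilde{\mathbf e}=\mathbf e+bs\,\mathbf e_\xi=sW\beta_{O_1}.
$$

Normal and chi-square tail bounds, with (7), show that outside a negligible event

$$
\begin{gathered}
\|\tilde{\mathbf e}\|\le C\zeta,\qquad \max_{i\in K}|\mathbf x_i'\tilde{\mathbf e}|\le1,\qquad \max_i|\xi_i|\le5(\log n)^{1/2},\\
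\sum_{i\in G\setminus K}(u_i^2+\xi_i^2)\le C(k+\log n),\qquad \max_{i\in G}\|\mathbf w_i\|^2\le n .
\end{gathered} \tag{9}
$$

LEMMA B.2. *There is an event $\mathcal E\subset\mathcal X$, with negligible complement, on which the preceding bounds hold and $j(O_1)<\infty$. For large $n$,*

$$
P\{\mathcal E,\ j(O_1)>j\}\le2n^{-\gamma\eta j/3},\qquad \max(k,1)\le j\le J .
$$

PROOF. We work on the event where the preceding bounds hold, and fix $j\ge\max(k,1)$. The residuals for $S=O_1$ are $r_i=(y_i+bs\xi_i-\mathbf x_i'\tilde{\mathbf e})/s$.

*Test* T1. Let $I^0(U)=\sum_{i\in U}y_i\mathbf x_i$ and $\lambda=1-1/\log n$. For $U\subset K$ with $|U|\le2j$, (7) and (9) give

$$
\|X_U'(bs\,\xi_U-X_U\tilde{\mathbf e})\|=(p+j\log n)^{1/2}\,o\{(j\log n)^{1/2}\}=o(\delta_j).
$$

Since $s^{-1}W=\mathrm I+o(1)$, it follows from (4) that

$$
\Psi_j(I_{O_1}(U))=\Psi_j(\lambda I^0(U))+o(L_j). \tag{10}
$$

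For $i\in G$ and any unit vector $\mathbf v$, we have $E\exp(\lambda y_i\mathbf v'\mathbf x_i)=(1-\lambda^2)^{-1/2}\le(\log n)^{1/2}$. For $A\subset O$, the vector $I^0(A)$ is fixed. Averaging over $\mathbf v$ therefore gives, for $B\subset G$,

$$
E\exp\{\Psi(\lambda\|I^0(A\cup B)\|)-\Psi(\lambda\|I^0(A)\|)\}\le(\log n)^{|B|/2}.
$$

Multiply by $e^{-|B|\ell_j}$ and add over $A\subset O$ and $|B|\le j$. Since $j\le p\log n$, we have $e^{-\ell_j}\le(j/n)\log n$. The total is at most

$$
2^k(\log n)^{3j/2}(1+j/n)^n=\exp\{o(L_j)\}.
$$

By Markov's inequality, except with probability $\exp(-\eta L_j/3)\le n^{-\gamma\eta j/3}$, all these pairs satisfy

$$
\Psi(\lambda\|I^0(A\cup B)\|)\le\Psi(\lambda\|I^0(A)\|)+|B|\ell_j+\eta L_j/2 .
$$

Truncation at $2L_j$ preserves this inequality, and (10) gives T1.

*Test* T2. Put $\bar\psi(\mathbf v)=\mathbf v-\psi_\tau(\mathbf v)$. By the normal equations, it is enough to bound the sum over $G_1$ with $\bar\psi$ in place of $\psi_\tau$.

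We may also replace $G_1$ by $G$. Indeed, (7) and (9) give $\sum_{G\setminus K}r_i^2\le Cj$ and $\sum_{G\setminus K}\|P\mathbf z_i\|^2\le Cj\log n$. So the added terms contribute $O\{j(\log n)^{1/2}\}=o(L_j)$.

In an orthonormal basis of the range of $P$, the vector $r_iP\mathbf z_i$ equals $(\alpha'\mathbf w_i)\Gamma\mathbf w_i$. Here $\alpha=s^{-1}(-\tilde{\mathbf e}',1,bs)'$, the matrix $\Gamma$ has at most $M$ rows, and

$$
\|\alpha\|\le1+o(1),\qquad\|\Gamma\Gamma'-\mathrm I\|=o(1),\qquad\|\Gamma\alpha\|\le C\zeta. \tag{11}
$$

We bound the sum uniformly over the deterministic class (11).

Fix $(\alpha,\Gamma)$ in this class and put $\mathbf g=\bar\psi\{(\alpha'\mathbf w)\Gamma\mathbf w\}$. Let $Q$ be the squared norm of the projection of $\mathbf w$ on the span of $\alpha$ and the rows of $\Gamma$. Then $Q$ is chi-square with at most $M+1$ degrees of freedom, and

$$
|\alpha'\mathbf w|\,\|\Gamma\mathbf w\|\le(1+o(1))Q/2 .
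$$

Consequently $E\|\mathbf g\|^r\le r!\,2^rV$ for $r\ge 2$, where

$$
V=C\exp\{-(1+\eta/2)\ell_j\}\le C\frac{j^2}{np}\,n^{-\gamma\eta/2}.
$$

To bound the mean, write $\alpha=\alpha_0+\Gamma'\mathbf a$ with $\Gamma\alpha_0=\mathbf 0$. Then $\|\mathbf a\|\le C\zeta$. With $\alpha_0$ in place of $\alpha$, the mean is zero by symmetry. The function $\bar\psi$ is 1-Lipschitz and vanishes on the ball of radius $\tau$. Integrating along the segment from $\alpha_0$ to $\alpha$ gives

$$
\|E\mathbf g\|\le C\zeta\,E\big[Q\,1\{(1+o(1))Q>2\tau\}\big]\le C\zeta V .
$$

Since $j\le(np)^{1/2}$, we conclude that $n\|E\mathbf g\|=o(j)$.

The class (11) has an $n^{-4}$-net with at most $\exp(Cp\log n)$ elements. By (9), passing to the net changes the sum by $o(1)$. Apply F3 to each coordinate, with $t$ a large multiple of $p\log n$. Outside a negligible event, for all $j$ and the whole class, the norm of the sum is at most

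$$
o(j)+C\{(nVp\log n)^{1/2}+p\log n\}=O(j)=o(L_j).
$$

It remains to count the clipped terms. If the $i$th term is clipped, then either $|\alpha'\mathbf w_i|>\tau^{1/2}$ or some coordinate of $\Gamma\mathbf w_i$ exceeds $(\tau/M)^{1/2}$ in absolute value. By F2 and $\tau\ge\gamma\log n$, the fraction of such indices is at most a negative power of $n$. This proves T2.

Finally, add the failure probabilities of T1 over the levels $j,\dots,J$. Failure at level $J$ is negligible, because $J\to\infty$, and we exclude it from $\mathcal E$. □

PROOF OF THEOREM 4.1. We begin with a crude bound for use on negligible events. Let $u^*=\max_{i\in G}|u_i|$. Then $m(\mathbf T_0)\le u^*$, so at least $\lceil n/4\rceil$ good observations satisfy $|\mathbf x_i'\mathbf T_2|\le3u^*$. Hence

$$
\|\mathbf T_2\|^2\le9nu^{*2}\max_U\operatorname{tr}(X_U'X_U)^{-1},
$$

where $U$ ranges over the subsets of $G$ of size $\lceil n/4\rceil$. Each diagonal entry of $(X_U'X_U)^{-1}$ is the reciprocal of a chi-square variable with at least $n/5$ degrees of freedom. For $x\ge1$, the maximum therefore exceeds $px$ with probability at most $2^npx^{-n/10}$. It follows that $E\|\mathbf T_2\|^4=O(n^5)$.

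On $\mathcal X$, put $\Delta=\mathbf T_2-\tilde{\mathbf e}$. Since $E^*\tilde{\mathbf e}=\mathbf e$, we have $\mathbf T^{(M)}=\mathbf e+E^*\Delta$.

We need a truncated version of $\Delta$. Let $\bar\sigma$ be $\hat\sigma$ truncated to $[e^{-\zeta_1},e^{\zeta_1}]$, and let $\bar s=\bar\sigma e^{b\omega}$. Let $\bar\Delta$ be $\mathbf T_1-\tilde{\mathbf e}$ computed with $\bar s$ in place of $s$, and set it to zero if it is undefined or has norm greater than one.

On $\mathcal E$, Theorem 3.2 gives $\|\mathbf T_1-\tilde{\mathbf e}\|\le C\delta_J/n=o(1)$. By (8) and (9), $\mathbf T_2=\mathbf T_1$ and $\Delta=\bar\Delta$ on that event. Jensen's inequality and the fourth-moment bound now give

$$
E\|\mathbf T^{(M)}\|^2\le E\big[\|\mathbf e\|^2+2\mathbf e'\bar\Delta+\|\bar\Delta\|^2;\mathcal X\big]+O(n^{-5/2}). \tag{12}
$$

*The first term.* Compare $G_1$ with $G$, using $|G\setminus G_1|\le k$ and (7). This gives

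$$
E[\|\mathbf e\|^2;\mathcal X]\le\frac p{n-p-1}+\frac{Ck(p+\log n)}{n^2}. \tag{13}
$$

For $k\ge1$, Lemma 2.1(ii) shows that

$$
k(p+\log n)\le C\delta_k^2/\log n. \tag{14}
$$

*The third term.* Let $k\ge1$. We have $\delta_j\le(j/k)\delta_k$ for $j\ge k$. Theorem 3.2 and Lemma B.2 therefore give

$$
n^2E[\|\bar\Delta\|^2;\mathcal X]\le(1+C_0M^{-1/4}+o(1))\,\delta_k^2\Big\{1+2\sum_{j\ge1}(j+1)^2n^{-\gamma\eta j/3}\Big\}, \tag{15}
$$

and the series tends to zero.

*The cross term.* Condition on a design in $\mathcal X$, and let $\mathbf r=y_{G_1}-X_{G_1}\mathbf e$. This vector is independent of $\mathbf e$. By regression equivariance, $\bar\Delta$ is a function of

$$
\mathcal W=\big(\mathbf r,\ \xi_{G_1},\ \bar s,\ y_{O_1}-X_{O_1}\mathbf e+b\bar s\,\xi_{O_1}\big).
$$

Define $\mathcal W^0$ by replacing $\bar\sigma$ by $1$ and omitting $X_{O_1}\mathbf e$. Then $\mathcal W^0$ is independent of $\mathbf e$.

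Shifting the law of $\omega$ by $a$, with $|a|\le1$, produces relative entropy $6a^2E\omega^2+a^4\le Ca^2$. Given the data, the relative entropy of the law of $\mathcal W$ with respect to that of $\mathcal W^0$ is thus at most $Cb^{-2}(\zeta_1^2+\|X_{O_1}\mathbf e\|^2)$, by the chain rule. Data processing and (7) give

$$
\mathcal I(\mathbf e;\mathcal W)\le Cb^{-2}k(p+\log n)/n .
$$

Now use Lemma B.1 with $v=2/n$, the bound (14) and $b^{-2}=o(\log n)$. We obtain

$$
E\|E(\mathbf e\mid\mathcal W)\|^2=o(\delta_k^2/n^2).
$$

By the Cauchy–Schwarz inequality and (15), the cross term in (12) is $o(\delta_k^2/n^2)$.

Combining these bounds with Lemma 2.1(iii) gives

$$
R_k(\mathbf T^{(M)})\le\frac p{n-p-1}+(1+C_0M^{-1/4}+o(1))\frac{pd^*}{n^2},
$$

and (1) yields the first assertion.

Now let $k=0$. On $\mathcal X$, the set $K$ is the whole sample and $\hat\sigma$ is a function of $(X,\mathbf r)$. The cross term therefore vanishes. On $\mathcal E$ we have $\Delta=\mathbf 0$ unless $j(\varnothing)>1$. By Lemma B.2,

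$$
n^2E[\|\bar\Delta\|^2;\mathcal X]\le C\delta_1^2n^{-\gamma\eta/3}=o(p).
$$

Hence $d_0\le o(1)$. Also $d_0\ge0$, because $\mathbf T^{(M)}$ minus the LSE is independent of the LSE given $X$. □

B.2. *The lower bound.* Take $\sigma=1$ and $\Sigma=\mathrm I$, assume A($c$), and write $\ell=\ell_k$. We let $O$ and the outliers be random, with the good observations independent of the outliers given $O$. Put $\varepsilon_i=y_i-\mathbf x_i'\theta$, and let $\mathcal Z$ denote the $n$ pairs $(\mathbf x_i,\varepsilon_i)$. The joint law of $(O,\mathcal Z)$ will not depend on $\theta$.

The next lemma separates off the first-order risk exactly. What is left needs to be estimated only to relative accuracy $o(1)$.

LEMMA B.3. *Suppose that, given $O$ and the carriers, the outlying errors are i.i.d. $N(a,\nu^2)$, with $\nu\in(0,1]$ fixed. Suppose also that there are a number $\varrho>0$ and a random unit vector $\mathbf U$ such that:*

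(a) $E\operatorname{tr}(X_O'X_O)\le Ck(p+\ell)=o(\varrho^2)$ *and* $\|X_O\|^2=o_P(n)$;

(b) $a\sum_{i\in O}\mathbf x_i=\varrho(\mathbf U+o_P(1))$;

(c) $E\|E(\mathbf U\mid\mathcal Z)\|^2\to0$.

*Then* $\inf_{\mathbf T}R_k(\mathbf T)\ge p/(n-p-1)+(1-o(1))\varrho^2/n^2$.

PROOF. Let $H=X_G'X_G+\nu^{-2}X_O'X_O$. Let $\varepsilon_i^\circ=\varepsilon_i-a1\{i\in O\}$, and put

$$
\mathbf g=H^{-1}(X_G'\varepsilon_G^\circ+\nu^{-2}X_O'\varepsilon_O^\circ).
$$

Give $\theta$ an independent $N(\mathbf 0,t\mathrm I)$ prior. Given the sample and $O$, its posterior has covariance $(H+\mathrm I/t)^{-1}$ and some mean $\theta_t$. For every estimator $\mathbf T$,

$$
R_k(\mathbf T)\ge E\operatorname{tr}(H+\mathrm I/t)^{-1}+E\|\mathbf T-\theta_t\|^2 .
$$

As $t\to\infty$, $\theta_t-\theta\to\mathbf g$ in mean square. For each $\theta$, the difference $\mathbf T-\theta$ is a function of $\mathcal Z$. Therefore

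$$
\inf_{\mathbf T}R_k(\mathbf T)\ge E\operatorname{tr}H^{-1}+\inf_FE\|F(\mathcal Z)-\mathbf g\|^2. \tag{16}
$$

Let $H_G=X_G'X_G$. In the semidefinite order, $H^{-1}\ge H_G^{-1}-\nu^{-2}H_G^{-1}X_O'X_OH_G^{-1}$. The inverse Wishart moments give $EH_G^{-2}=O(n^{-2})\mathrm I$. By independence and (a), the first term in (16) is at least $p/(n-p-1)-o(\varrho^2/n^2)$.

For the second term, the definition of $\mathbf g$ gives

$$
X'\varepsilon-X'X\mathbf g=a\sum_{i\in O}\mathbf x_i-(\nu^{-2}-1)X_O'(\varepsilon_O^\circ-X_O\mathbf g).
$$

Given $X$ and $O$, the residual vector $\varepsilon_O^\circ-X_O\mathbf g$ is centered and has covariance at most $\nu^2\mathrm I$. By (a) and (b), the right side is $\varrho(\mathbf U+o_P(1))$. Also $\|X'X\|\le n(1+o_P(1))$.

Given $F$, let $\tilde F$ be the projection of $(X'\varepsilon-X'XF)/\varrho$ on the unit ball. It is a function of $\mathcal Z$, and

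$$
n\|F-\mathbf g\|/\varrho\ge\|\tilde F-\mathbf U\|-o_P(1),
$$

with a remainder that does not depend on $F$. The variable $\|\tilde F-\mathbf U\|$ is at most 2. Its second moment is at least $1-E\|E(\mathbf U\mid\mathcal Z)\|^2$. Condition (c) completes the proof. □

PROOF OF THEOREM 4.2. Since $d^*=o(n)$, it suffices to apply Lemma B.3 with $\liminf\varrho^2/(pd^*)$ arbitrarily close to one. By passing to subsequences, we may assume that $k\ell/p\to\kappa\in[0,\infty]$.

Take $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ indices. Let $O$ contain one index from each block, chosen uniformly and independently.

*Case 1: $\kappa=\infty$.* Here $pd^*\sim k^2\ell^2$. Fix $\nu\in(0,1)$, put $a^2=(1-\nu^2)\ell$, and let $\mathbf U$ be uniform on the sphere. Given $\mathbf U$, the outliers are i.i.d. For each of them, $\mathbf U'\mathbf x_i$ and $\varepsilon_i$ are $N(a,\nu^2)$, the component of $\mathbf x_i$ orthogonal to $\mathbf U$ is standard normal, and these three parts are independent.

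Conditions (a) and (b) hold with $\varrho=ka^2=(1-\nu^2)k\ell$, because $p=o(k\ell)$.

Let $f$ be the likelihood ratio of one outlier, given $\mathbf U$, with respect to a good observation. A normal integral gives

$$
E_0f^2=\frac1{\nu^2(2-\nu^2)}\exp\Big(\frac{2a^2}{2-\nu^2}\Big)\le C\exp\{(1-\nu^2/2)\ell\},
$$

where $E_0$ refers to good observations. The likelihood ratio of a block is the average of $N$ values of $f$. Its chi-square divergence, and hence its relative entropy, is at most $E_0f^2/N$. The blocks are independent given $\mathbf U$, and $e^\ell\le np/k^2$. Thus

$$
\mathcal I(\mathbf U;\mathcal Z)\le kE_0f^2/N\le Cp\,e^{-\nu^2\ell/2}=o(p).
$$

By Lemma 2.1(i), Lemma B.1 applies with $v=1/p$. This proves (c). Now let $\nu\to0$.

*Case 2: $\kappa<\infty$.* Here $p\to\infty$, $k=o(p)$ and $\ell=\log N+o(1)$. Let $q_0\ge1$ solve $2(q_0-1)-\log q_0=2\kappa$. Fix $\epsilon\in(0,1/4)$, take $\nu=1$, and define $a>0$ by

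$$
ka^2+p(q_0-1-\log q_0)=2(1-\epsilon)k\ell. \tag{17}
$$

Draw $\mu\sim N(\mathbf 0,(q_0-1)\mathrm I/k)$. Given $\mu$, let the outlying carriers be i.i.d. $N(\mu,\mathrm I)$. Their sum is then $N(\mathbf 0,kq_0\mathrm I)$.

For an index set $B$, let $\mathbf U(B)$ be the direction of $\sum_{i\in B}\mathbf x_i$. Take $\mathbf U=\mathbf U(O)$ and $\varrho^2=a^2kq_0p$. If $\kappa=0$, then $\varrho^2/(pd^*)\to1-\epsilon$. If $\kappa>0$, the limit is $1-2\epsilon\kappa/(q_0-1)$, which is at least $1-2\epsilon$. Conditions (a) and (b) follow.

It remains to prove (c). Let $O'$ be a conditionally independent copy of $O$ given $\mathcal Z$. The quantity in (c) equals $E\{\mathbf U(O)'\mathbf U(O')\}$. So it is enough to show that, for each $\rho\in(0,1)$,

$$
P\{\mathbf U(O)'\mathbf U(O')>\rho\}\to0. \tag{18}
$$

For a nonempty index set $A$, put $q_A=1+(q_0-1)|A|/k$. The likelihood ratio of $|A|$ outliers with respect to $|A|$ good observations, evaluated on $A$, is

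$$
f(A)=q_A^{-p/2}\exp\Big\{a\sum_{i\in A}\varepsilon_i-\frac{|A|a^2}2+\frac{1-q_A^{-1}}{2|A|}\Big\|\sum_{i\in A}\mathbf x_i\Big\|^2\Big\}.
$$

Set $f(\varnothing)=1$. For $A\subset O$ and small $t>0$, conditionally on $O$,

$$
\log Ef(A)^t=\tfrac12t(1+t)|A|a^2-\tfrac12p\big[t\log q_A+\log\{1-t(q_A-1)\}\big].
$$

This expression is convex in $|A|$ and vanishes at $|A|=0$. By (17), its value at $|A|=k$ is at most $tk\ell(1-\epsilon+Ct)$. We can therefore fix $t\in(0,1)$ such that, for large $n$,

$$
N^{-t|A|}Ef(A)^t\le\exp(-t\epsilon|A|\ell/2)\qquad\text{for all }A\subset O. \tag{19}
$$

The likelihood ratio of $\mathcal Z$ with respect to a clean sample is $\Lambda=N^{-k}\sum_Bf(B)$, where $B$ ranges over the possible values of $O$. In particular $E\Lambda^{-1}=1$. Let $\Lambda_\rho$ be the part of this sum with $\mathbf U(O)'\mathbf U(B)>\rho$. The probability in (18) is

$$
E(\Lambda_\rho/\Lambda)\le E(\Lambda_\rho/\Lambda)^{t/4}\le(E\Lambda_\rho^{t/2})^{1/2},
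$$

by the Cauchy–Schwarz inequality and $E\Lambda^{-t/2}\le1$.

Condition on $O$ and the outliers, and group the sets $B$ according to $A=B\cap O$. The conditional expectation of $\Lambda_\rho$ is at most

$$
\sum_{A\subset O}N^{-|A|}f(A)\pi_A .
$$

Here $\pi_A$ is defined by keeping the outliers in $A$ and redrawing the others from their conditional law given these. It is the probability that the direction of the new carrier sum has inner product greater than $\rho$ with $\mathbf U(O)$. Jensen's inequality, the subadditivity of $x^{t/2}$, the Cauchy–Schwarz inequality and (19) give

$$
E\Lambda_\rho^{t/2}\le\sum_{A\subset O}\exp(-t\epsilon|A|\ell/4)\,(E\pi_A)^{t/2}. \tag{20}
$$

The original and redrawn carrier sums consist of $p$ independent centered normal pairs. Their correlation is $|A|q_0/(kq_A)$. If $|A|\le\rho k/(2q_0)$, this is at most $\rho/2$. Applying F3 to the inner product and the two squared norms then gives $E\pi_A\le Ce^{-p/C}$. For all other $A$, the exponential factor in (20) is at most $e^{-k\ell/C}$.

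Thus (20) is at most $C2^k(e^{-p/C}+e^{-k\ell/C})$, which tends to zero. This proves (18). Letting $\epsilon\to0$ completes the proof. □

PROOF OF THEOREM 4.3. Take $\theta=\mathbf 0$, $\sigma=1$ and $\Sigma=\mathrm I$. Let the outlier be $(n^{1/2}\mathbf v,a)$, where $\mathbf v$ is a fixed unit vector and $a$ is a fixed number.

By Lemma 4.1(i) of Gervini and Yohai (2002), the empirical distribution function of the standardized absolute residuals converges uniformly in probability to that of $|u_1|$. One additional point does not affect this. Hence their cutoff tends to infinity in probability. The standardized initial residual of the outlier is $O_P(1)$, so its weight tends to one.

Their Lemma B.2 and Theorem 4.1 apply to any cutoffs tending to infinity and to any initial estimators with the assumed consistency properties. For the weights $w_i$ of the good observations, they give

$$
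n^{-1}\sum_{i\in G}w_i\mathbf x_i\mathbf x_i'\to_P\mathrm I,\qquad n^{-1/2}\sum_{i\in G}w_iu_i\mathbf x_i\to_DN(\mathbf 0,\mathrm I).
$$

Including the outlier in the weighted normal equations shows that $n^{1/2}\mathbf v'\mathbf T\to_DN(a/2,1/4)$. By Fatou's lemma, $\liminf nR_1(\mathbf T)\ge(1+a^2)/4$. Since $a$ is arbitrary, the theorem follows. □
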